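# Universal Compressed Quantitative MRI: Sparse Parameter Map Recovery through Short Random Pulse Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed sensing theory of Magnetic Resonance Fingerprinting treats the $N$ voxels independently, and so requires at least of the order of $N$ samples. We show that the random excitation can itself perform the spatial encoding needed to exploit sparsity of the parameter maps. There are three components: a burst of $O(\log N)$ random non-selective pulses and gradient blips before each readout, a correlation operator that replaces the dictionary, and an iterated projection acting on the maps. For any fixed orthonormal basis, with high probability, all $s$-sparse proton density, $T_1$, $T_2$ and off-resonance maps are recovered from $O(s\log N)$ samples, with global linear convergence. We assume ideal pulses, instantaneous readouts, a burst duration below a fixed constant, and parameters in a fixed box with positive density and unaliased off-resonance. For point voxels, with sparsity and sample count at most $N^\alpha$, $\alpha<1$, both orders are optimal in this model under bounded noise amplification. For voxels filled with spins, recovery holds with an extra factor $O(\sqrt{\log N})$ in the noise bound.

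**Keywords:** compressed sensing, MRI, Bloch equations, random excitation, universality.

## 1. Introduction

In [2, 3], Davies, Puy, Vandergheynst and Wiaux placed Magnetic Resonance Fingerprinting (MRF) [1] within compressed sensing (CS). Their scheme divides the work in three: (1) random pulses make the tissue parameters identifiable; (2) $k$-space sampling encodes position; and (3) the BLIP algorithm repeatedly projects each voxel onto a dictionary of Bloch responses. Identifiability and flatness of the responses are assumed. Since the model has $4N$ free parameters, it cannot give recovery from $o(N)$ samples.

The central promise of CS, a cost governed by the sparsity of the object, was therefore left open for the parameter maps. There are two obstacles. The Bloch response is nonlinear, so sparse maps need not give sparse images, and the resulting image model has no evident tractable projection. Also, Fourier samples are coherent with many sparsity bases. Spatial regularization has since been used successfully in practice [5, 6], and the Bloch inverse problem has been analyzed in [4]. We know of no global recovery guarantee for sparse parameter maps at the CS rate.

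Here we prove one, in an ideal hard-pulse model with parameters in a fixed box. Each readout is preceded by a short burst of $\ell=O(\log N)$ random pulses, separated by gradients that are not rewound. Under the assumptions of Section 2.1 we obtain the following.

- A burst produces measurements whose fourth moments obey Gaussian-type bounds in every direction (Theorem 1).
- With one sample per readout, $O(s\log N)$ readouts recover all $s$-sparse maps in a given basis (Theorem 2). The acquisition does not depend on the basis. We need no identifiability or flatness hypothesis, no dictionary and no good initial guess.
- With $M$ random samples per readout, a fixed compressible object needs about $(1+s/M)\log N$ readouts per iteration (Theorem 3).
- For point voxels, the sample count and the burst length are of optimal order, in the sense of Theorem 4.

The physical idea of producing pseudo-random sampling functions by rapid random excitation is due to Wong [7]. Haldar *et al.* [8] obtain random encoding from tailored selective pulses. Puy *et al.* [9] prove universality in the linear problem, given an independent random modulation of every voxel. We show that logarithmically many non-selective pulses suffice, and that they do so for the full nonlinear problem. The reason is that a burst creates exponentially many coherence pathways, whereas its small-tip-angle approximation has only $\ell$.

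## 2. Burst excitation

### 2.1. The Bloch response

Index the voxels by $i\in\{1,\dots,\sqrt N\}^2$, with $N\ge4$. The spins of voxel $i$ are distributed according to a probability measure $\nu_i$. We treat two cases together:

- *Point voxels* ($d=0$): $\nu_i$ is the unit mass at $i$, as in [2].
- *Filled voxels* ($d=2$): $\nu_i$ is uniform on $i+[0,1)^2$. This accounts for the dephasing that unbalanced gradients cause within a voxel.

Fix a repetition time $\mathrm{TR}>0$. Voxel $i$ has parameters
$$z_i=(\rho_i,\theta_i)\in\mathcal Z=[\rho_-,\rho_+]\times\mathcal M,\qquad 0<\rho_-<\rho_+ .$$
Here $\mathcal M$ is a compact box of values $\theta=(T_1,T_2,\delta f)$ with $T_1,T_2>0$ and $|\delta f|<1/(2\mathrm{TR})$. Positive constants $c,C$ depend only on $\mathcal Z$ and $\mathrm{TR}$ and may change from line to line. Unmarked norms are Euclidean or operator norms.

Let $e_0=(0,0,1)^T$ and $e_\pm=(1,\pm\mathrm i,0)^T/\sqrt2$. Let $Z(\varphi)$ be the rotation about $e_0$ through $\varphi$, and put
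$$D_u(\theta)=Z(2\pi u\,\delta f)\,\mathrm{diag}(e^{-u/T_2},e^{-u/T_2},e^{-u/T_1}).$$
A *step* is an instantaneous pulse $R\in SO(3)$, the same for all spins, followed by an interval of length $u$ with gradient moment $k\in\mathbb R^2$. Its exact effect on the magnetization at position $x$ is
$$m\mapsto e_0+D_u(\theta)\big(Z(k\cdot x)Rm-e_0\big).\tag{1}$$
Any $R$ can be played as a single flip, since rotations about $e_0$ can be absorbed into later pulse and receiver phases.

A *frame* consists of a long step ($u=\mathrm{TR}$, $k=0$), a *burst* of $\ell$ steps with $u=\tau$, and an instantaneous balanced readout. Let $m_t(x;\theta)$ be the magnetization after frame $t$, starting from $m_0=-e_0$. The sample at frequency $\xi$ is
$$y_t(z;\xi)=\sum_i\rho_i\int e^{-\mathrm i\xi\cdot x}\,e_+^Tm_t(x;\theta_i)\,d\nu_i(x).$$
We acquire $L$ frames with $M$ samples each.

**Definition 1.** In a *random burst sequence*, all pulses are Haar distributed on $SO(3)$, all burst gradient moments and sample frequencies are standard Gaussian in $\mathbb R^2$, and all these variables are independent. We require
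$$\ell=\lceil C_0\log N\rceil,\qquad \ell\tau\le\tau_0,$$
where $C_0$ is sufficiently large and $\tau_0\le\mathrm{TR}$ is sufficiently small, depending only on $\mathcal Z$ and $\mathrm{TR}$.

This is the acquisition throughout Sections 2 and 3. We write
$$\kappa=\ell^{-d/4},\qquad Y_t=y_t/\kappa,\qquad \phi(h)=e^{-|h|^2/2},$$
and let $\mathcal F_t$ contain all the randomness up to the end of frame $t$.

**Lemma 1.** *For arbitrary pulses and gradients with $\ell\tau\le \mathrm{TR}$, the vector $m_t(x;\theta)$ and its first two $\theta$-derivatives are bounded by $C$. The same holds just before each burst.*

*Proof.* We have $\|D_u\|\le1$, and $I-D_u=O(u)$ in $C^2(\mathcal M)$. Hence a frame acts as $m\mapsto Am+b$ with $A,b$ bounded in $C^2(\mathcal M)$. Moreover $\|A\|\le\gamma:=\max_{\mathcal M}\|D_{\mathrm{TR}}\|<1$. Differentiate this recursion zero, one and two times, and sum the geometric series in each case. ∎

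### 2.2. Scrambling by a single burst

Number the steps of a burst backwards in time, $(R_1,k_1),\dots,(R_\ell,k_\ell)$.

**Definition 2.** A *word of age* $a\in\{1,\dots,\ell\}$ is a random function
$$\omega(x)=e_+^T\,[Z(k_1\cdot x)A_1(x)R_1]\cdots[Z(k_a\cdot x)A_a(x)R_a]\,w(x),$$
where the matrices $A_b(x)$ and the vector $w(x)$ are deterministic, measurable, possibly complex, and of norm at most one. For $u\in\mathbb R^N$ put $S_\omega(u)=\sum_iu_i\int\omega\,d\nu_i$.

The matrices $A_b$ allow for unknown relaxation and precession. Words of small age describe magnetization that recovers during the burst. A readout phase can be absorbed into $w$.

**Theorem 1 (Scrambling).** *Let $\omega$ have age $a$ and $\omega'$ have age $\ell$. For all $u,v\in\mathbb R^N$,*
$$\mathbb E|S_\omega(u)|^2\le Ca^{-d/2}\|u\|^2,\qquad 
\mathbb E|S_\omega(u)S_{\omega'}(v)|^2\le C(a\ell)^{-d/2}\|u\|^2\|v\|^2 .$$

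For comparison, a random Fourier sample of a unit vector, scaled to have second moment one, can have fourth moment $N$.

The proof uses a gap for a moment operator, as in the theory of random quantum circuits [10]. That noncommutative products can improve on pairwise independence is also a theme of [11].

**Lemma 2.** *Let $q\in\{2,4\}$ and $x_1,\dots,x_q\in\mathbb R^2$. Put*
$$P=\mathbb E R^{\otimes q},\qquad Q=\mathbb E\bigotimes_{l=1}^qZ(k\cdot x_l),\qquad \Delta_l=\min\big(1,\min_{l'\ne l}|x_l-x_{l'}|\big).$$
*Then $\|PQ\|\le e^{-c\Delta_l^2}$ for each $l$.*

*Proof.* In the orthonormal basis $e_{\sigma_1}\otimes\cdots\otimes e_{\sigma_q}$, with $\sigma_l\in\{0,\pm1\}$, the operator $Q$ is diagonal with entries $\phi(\sum_l\sigma_lx_l)\in(0,1]$. The operator $P$ is the orthogonal projection onto the rotation invariant tensors.

For $q=4$ these tensors are spanned by the three pairings built from $\sum_\sigma e_\sigma\otimes e_{-\sigma}$. Write an invariant tensor $X$ with coefficient $c_{l'}$ on the pairing that joins $l$ to $l'$. The Gram matrix of the pairings has diagonal entries 9 and off-diagonal entries 3, so $\|X\|^2\le15\sum|c_{l'}|^2$.

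The two basis tensors with opposite signs at $l,l'$ and zeros elsewhere occur only in the pairing that joins $l$ to $l'$. Therefore
$$\|X\|^2-\|QX\|^2\ge2\sum_{l'\ne l}|c_{l'}|^2\big(1-\phi(x_l-x_{l'})^2\big)\ge\tfrac2{15}\big(1-e^{-\Delta_l^2}\big)\|X\|^2 .$$
For $q=2$ there is one pairing, of squared norm 3, and the same argument applies. Finally, $\|PQ\|=\|QP\|$. ∎

*Proof of Theorem 1.* Let
$$\Phi=\mathbb E\big[\omega(x_1)\overline{\omega(x_2)}\,\overline{\omega'(x_3)}\,\omega'(x_4)\big].$$
By independence, $\Phi$ is a matrix element of a product of factors $Q\mathbf A_bP$ with $\|\mathbf A_b\|\le1$. These act on all four tensor slots for $b\le a$, and on slots 3 and 4 for $b>a$.

The leftmost $Q$ contributes $\phi(x_1-x_2-x_3+x_4)$. The rest contains $a-1$ four-slot products $PQ$ and at least $\ell-a-1$ two-slot ones. Lemma 2 gives
$$|\Phi|\le C\phi(x_1-x_2-x_3+x_4)\exp\big(-c\max\{a\Delta_1^2,a\Delta_2^2,\ell\Delta_3^2,\ell\Delta_4^2\}\big).\tag{2}$$

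Put $\chi_a(h)=\exp(-ca\min(1,|h|^2))$ with $c$ small. Then $\int\chi_a(x-x')\,d\nu_i(x)\le Ca^{-d/2}$ for every $x'$. Let $x_{l'}$ be a nearest neighbor of $x_3$ among the four points. Choose $l\in\{1,2\}\setminus\{l'\}$, and let $x_{l''}$ be a nearest neighbor of $x_l$. The exponential in (2) is at most $\chi_\ell(x_3-x_{l'})\chi_a(x_l-x_{l''})$.

Sum over the finitely many choices of indices. In each term integrate first in $x_l$, which is absent from the first factor, and then in $x_3$. This gives
$$\mathcal I(i_1,\dots,i_4):=\int|\Phi|\,d\nu_{i_1}\cdots d\nu_{i_4}\le C(a\ell)^{-d/2}e^{-|i_1-i_2-i_3+i_4|^2/4}.\tag{3}$$

It remains to sum $\mathcal I\,|u_{i_1}u_{i_2}v_{i_3}v_{i_4}|$. There are three cases.

1. One of $i_3,i_4$ is at distance more than 3 from the other three indices. Then its $\Delta_l$ equals one, and (2) gives $\mathcal I\le Ce^{-c\ell}$. These terms total at most $CN^2e^{-c\ell}\|u\|^2\|v\|^2\le C\ell^{-2}\|u\|^2\|v\|^2$, for $C_0$ large.
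2. We have $|i_3-i_4|\le6$. Then the Gaussian factor in (3) is at most $Ce^{-|i_1-i_2|^2/8}$.
3. Otherwise, $i_3$ is within distance 3 of one of $i_1,i_2$, and $i_4$ is within distance 3 of the other.

In cases 2 and 3, the sum is bounded by $C(a\ell)^{-d/2}$ times products of two bilinear forms with summable convolution kernels. Young's inequality gives the second claim.

The same argument with two slots gives $|\mathbb E\,\omega(x_1)\overline{\omega(x_2)}|\le C(\phi\chi_a)(x_1-x_2)$. Its integral over two voxels is at most $Ca^{-d/2}e^{-|i_1-i_2|^2/4}$, which gives the first claim. ∎

### 2.3. Estimating the Bloch parameters by correlation

We replace dictionary matching by correlation with a vector that depends only on the recent pulses, gradients and sample frequency. Correlating a response with products of past inputs is classical in stochastic NMR [12]. Here we arrange for the mean correlation to be a strongly monotone function of the maps.

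**Proposition 1.** *There are an integer $J\le C$ and vectors $b_t(\xi)\in\mathbb C^{4N}$, computed by a fixed rule from $\xi$ and the pulses and gradients of frames $t-J+1,\dots,t$, with the following property. For an independent standard Gaussian $\xi$, the map*
$$F(z)=\mathbb E\big[\mathrm{Re}\big(Y_t(z;\xi)\overline{b_t(\xi)}\big)\,\big|\,\mathcal F_{t-J}\big]$$
*is deterministic and does not depend on $t\ge J$. For all $z,z'\in\mathcal Z^N$,*
$$\langle F(z)-F(z'),z-z'\rangle\ge\tfrac{\rho_-}4\|z-z'\|^2,\qquad \|F(z)-F(z')\|\le C\|z-z'\|.\tag{4}$$

*Proof.* **The target.** Let $\Lambda=\rho_-/2+\max_{\mathcal M}|\theta|^2/(2\rho_-)$. The Jacobian of $(\rho,\theta)\mapsto\rho(\Lambda,\theta)$ has quadratic form
$$\Lambda v_0^2+v_0\,\theta\cdot v'+\rho|v'|^2\ge\tfrac{\rho_-}2(v_0^2+|v'|^2).$$
Since $|\delta f|<1/(2\mathrm{TR})$, the parameter $\theta$ is a smooth function of the entries of $D_{\mathrm{TR}}(\theta)$ on a neighborhood of $D_{\mathrm{TR}}(\mathcal M)$. Put $E_1=e^{-\mathrm{TR}/T_1}$. Approximate $(\Lambda,\theta)/(1-E_1)$ in $C^1$ by an $\mathbb R^4$-valued polynomial $p$ in these entries. If the approximation is close enough, the Jacobian of
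$$F_0(\rho,\theta)=\rho(1-E_1)\,p(D_{\mathrm{TR}}(\theta))$$
has quadratic form at least $\rho_-/3$ on unit vectors.

Fix this $p$, before choosing $C_0$ and $\tau_0$, and set $J=\deg p+1$. Write $p=\sum_fa_ff$, where $a_f\in\mathbb R^4$ and each monomial has the form
$$f(D)=\prod_{l=1}^{j}\tfrac13\mathrm{tr}(A_l^TD),\qquad j=j(f)<J,$$
with real matrices $A_l$.

**Extracting a monomial.** Let $O_t$ be the pulse of the long step of frame $t$. Let $V_t(x)=Z(k_1\cdot x)R_1\cdots Z(k_\ell\cdot x)R_\ell$ be formed from its burst. Define
$$w_t^f=V_t\,(A_1O_tV_{t-1})\cdots(A_jO_{t-j+1}V_{t-j})\,e_0 .$$
We have $\mathbb ER=0$ and $\mathbb E R^TBR=\frac13(\mathrm{tr}B)I$. Thus, if $(m,w)$ is independent of a step $(R,k)$ and $m^+$ is the image of $m$ under (1) at position $x$, then
$$\mathbb E\big[(Z(k\cdot x')Rw)^TBm^+\big]=\tfrac13\mathrm{tr}\big(BD_u\,\mathbb EZ(k\cdot h)\big)\,\mathbb E[w^Tm],\qquad h=x-x'.$$
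Apply this backwards in time, conditionally on $\mathcal F_{t-J}$. Use $B=e_-e_+^T$ at the latest step, $B=I$ at all other burst steps, and $B=A_l^T$ at the long steps. Finally, averaging over $O_{t-j}$ gives the factor $1-E_1$, and averaging over $\xi$ gives $\phi(h)$. The result is
$$\mathbb E\Big[\mathrm{Re}\Big(e^{-\mathrm i\xi\cdot h}e_+^Tm_t(x;\theta)\,\overline{e_+^Tw_t^f(x')}\Big)\Big|\mathcal F_{t-J}\Big]=(1-E_1)f(D_{\mathrm{TR}})\,H_j(h)\,G_j(h;\theta),\tag{5}$$
where, with $\beta_1=e^{-\tau/T_1}$ and $\beta_2=e^{-\tau/T_2}\cos(2\pi\tau\,\delta f)$,
$$H_j=\frac{\phi^2}3\Big(\frac{1+2\phi}3\Big)^{(j+1)\ell-1},\qquad G_j=\beta_2\Big(\frac{\beta_1+2\beta_2\phi}{1+2\phi}\Big)^{(j+1)\ell-1}.$$
Each factor of $G_j$ has modulus at most one and equals $1+O(\tau)$ in $C^1(\mathcal M)$. Hence $G_j=1+O(\ell\tau)$ in $C^1(\mathcal M)$, uniformly in $h$.

**Cross-talk.** Let $h_j(i,i')=\iint H_j(x-x')\,d\nu_i\,d\nu_{i'}$ and $c_j=h_j(i,i)$. We have $0\le H_j\le C\phi\chi_\ell$, and $H_j(h)\ge c$ for $|h|\le\ell^{-1/2}$. It follows that
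$$c_j\ge c\kappa^2,\qquad\sum_{i'\ne i}h_j(i,i')\le C\kappa^2\ell^{-1/2}.\tag{6}$$
Indeed, for $d=0$ the sum is at most $Ce^{-c\ell}$. For $d=2$, a shift by $h$ moves at most a fraction $2|h|$ of a voxel outside itself, so the sum is at most $2\int|h|H_j(h)\,dh\le C\ell^{-3/2}$.

**The correlator.** Define the block of $b_t$ at voxel $i$ by
$$b_t(\xi)_i=\frac1\kappa\sum_f\frac{\kappa^2}{c_{j(f)}}\,a_f\int e^{-\mathrm i\xi\cdot x}e_+^Tw_t^f(x)\,d\nu_i(x).\tag{7}$$
By (5), $F$ is deterministic, and the diagonal blocks of its Jacobian equal the Jacobian of $F_0$ up to $O(\ell\tau)$. By (6), the norms of the off-diagonal blocks have row and column sums $O(\ell^{-1/2})$. For $\tau_0$ small and $C_0$ large, the total perturbation has operator norm at most $\rho_-/12$. Integrating along segments in the convex set $\mathcal Z^N$ gives (4). ∎

For $v\in\mathbb R^{4N}$ write $b_t[v]=v^Tb_t(\xi)$.

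**Lemma 3.** *Let $z,z'\in\mathcal Z^N$ be $\mathcal F_{t-J}$-measurable. Put $r_t=Y_t(z;\xi)-Y_t(z';\xi)$ and $\bar g_t=\mathbb E_\xi\mathrm{Re}(r_t\overline{b_t})$. Conditionally on $\mathcal F_{t-J}$, for every unit vector $v$,*
$$\mathbb E|b_t[v]|^4\le C,\qquad \mathbb E|r_t|^2+\mathbb E|r_t\,b_t[v]|^2+\mathbb E\|\bar g_t\|^2\le C\|z-z'\|^2 .$$

*Proof.* Condition on everything before the burst of frame $t$, and fix $\xi$. By (6) and (7), $b_t[v]$ is a sum of at most $C$ terms $\kappa^{-1}S_{\omega'}(v')$, with $\omega'$ of age $\ell$ and $\|v'\|\le C$.

Let $m^-$ be the magnetization before the burst and put $U_b=Z(k_b\cdot x)D_\tau R_b$. Iterating (1) gives
$$\rho m_t=\sum_{a=0}^{\ell-1}U_1\cdots U_a\,\rho(I-D_\tau)e_0+U_1\cdots U_\ell\,\rho m^- .$$
The term $a=0$ is longitudinal and is not observed. Subtract the expansions for $z$ and $z'$, changing one factor at a time. With $u_i=|z_i-z_i'|$, we obtain
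$$r_t=\kappa^{-1}\sum_\omega c_\omega S_\omega(u),\qquad c_\omega\ge0 .$$
By Lemma 1 and $I-D_\tau=O(\tau)$ in $C^1$, the total weight is at most $C\tau$ at each age $a<\ell$, and at most $C$ at age $\ell$. Therefore
$$\sum_\omega c_\omega\,a(\omega)^{-d/4}\le C(1+\ell\tau)\ell^{-d/4}\le C\kappa .$$
Minkowski's inequality and Theorem 1 now give all the bounds except the one on $\bar g_t$.

For that bound, keep the readout phase outside the words. The entries of $\bar g_t$ at voxel $i'$ are bounded combinations of the real parts of
$$\kappa^{-2}\sum_\omega c_\omega\sum_iu_i\iint\phi(x-x')\,\omega(x)\overline{\omega'(x')}\,d\nu_i(x)\,d\nu_{i'}(x').$$
The double integral has $L^2$ norm at most $Ce^{-|i-i'|^2/4}\,\mathcal I(i,i,i',i')^{1/2}$. By (3), each entry thus has $L^2$ norm at most $C\sum_ie^{-|i-i'|^2/4}u_i$. Young's inequality finishes the proof. ∎

## 3. Compressed imaging of the parameter maps

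### 3.1. Parameter map recovery via iterated projection

Fix any orthonormal basis $\Psi=(\psi_j)$ of $\mathbb R^{4N}$, for example a wavelet basis for each of the four maps. Fix also $1\le s\le4N$. Let $\mathrm{dist}_s(z)$ be the distance from $z$ to the vectors that are $s$-sparse in $\Psi$.

Let $\mathcal H$ retain the $s'=\lceil C_1s\rceil$ largest coefficients in $\Psi$, and let $\Pi$ be the projection onto the box $\mathcal Z^N$. The algorithm is
$$z^{(0)}=\Pi0,\qquad z^{(n+1)}=\Pi\mathcal H\big(z^{(n)}+\mu g^{(n)}\big),\tag{8}$$
where $g^{(n)}$ is a correlation of the data residual that estimates $F(z)-F(z^{(n)})$. This is a form of nonlinear iterative hard thresholding [13]. Enlarging the support to handle poor conditioning is an idea from [14].

Let $\mathcal V$ be the set of $2s'$-sparse unit vectors and put $\|e\|_*=\sup_{v\in\mathcal V}\langle e,v\rangle$.

**Lemma 4.** *There are constants $\mu,C_1>0$ and $\lambda_1<1$ such that, for all $z,z'\in\mathcal Z^N$ and all $g\in\mathbb R^{4N}$,*
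$$\|\Pi\mathcal H(z'+\mu g)-z\|\le\lambda_1\|z'-z\|+2\mu\|g-F(z)+F(z')\|_*+3\,\mathrm{dist}_s(z).$$

*Proof.* By (4), $\mathrm{Id}-\mu F$ has Lipschitz constant $\lambda_0<1$ for a small constant $\mu$. So $w=z'+\mu g$ satisfies
$$\|w-z\|_*\le\lambda_0\|z'-z\|+\mu\|g-F(z)+F(z')\|_* .$$
Let $z_s$ be a best $s$-term approximation of $z$, with support $A$, and let $A'$ be the set retained by $\mathcal H$. Put $\epsilon=\sqrt{s/(s'-s)}$. Discarded coefficients are no larger than retained ones, so $\|w_{A\setminus A'}\|\le\epsilon\|w_{A'\setminus A}\|$. Hence
$$\|\mathcal Hw-z_s\|\le\|(w-z_s)_{A\cup A'}\|+\|w_{A\setminus A'}\|\le(1+\epsilon)\|w-z_s\|_* .$$
Choose $C_1$ so that $\epsilon\le1$ and $(1+\epsilon)\lambda_0\le\lambda_1:=(1+\lambda_0)/2$. Since $\Pi$ is nonexpansive and fixes $z$, the triangle inequality gives the claim. ∎

From now on $\lambda=(1+\lambda_1)/2$. The reconstruction uses the readouts of the $L'=\lfloor L/J\rfloor$ frames $t=J,2J,\dots$, and $\mathrm{avg}$ denotes the average over these frames.

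An iteration needs one Bloch simulation, matrix-vector products and sorting. For point voxels this takes polynomially many arithmetic operations. For filled voxels we assume that the voxel integrals are evaluated exactly.

### 3.2. Uniform recovery from one sample per frame

Let $M=1$, and let the data be $\hat y_t=y_t(z;\xi_t)+\zeta_t$, where $\zeta_t$ is noise. We drop $\xi_t$ from the notation. Only four moments are available, so we use truncation, in the spirit of the small-ball method [15].

Let $[\,\cdot\,]_K$ be the projection of $\mathbb C$ onto the disc of radius $K$. For a large constant $K$, put
$$\tilde b_t=\sum_j\big[b_t[\psi_j]\big]_{K^2\sqrt{s'}}\,\psi_j,\qquad 
g^{(n)}=\mathrm{avg}\,\mathrm{Re}\Big(\big[\hat y_t/\kappa-Y_t(z^{(n)})\big]_{K\varsigma_n}\,\overline{\tilde b_t}\Big).\tag{9}$$
Given a noise bound $\varepsilon\ge0$, the scales are $\varsigma_0=\sqrt N\,\mathrm{diam}\,\mathcal Z$ and $\varsigma_{n+1}=\lambda\varsigma_n+C_2\varepsilon/\kappa$, for a large constant $C_2$.

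**Theorem 2 (Universal recovery).** *Fix $\Psi$ and $0<\eta<1/2$, and use a random burst sequence with $M=1$ and*
$$L\ge Cs\log(N/\eta).$$
*With probability at least $1-\eta$, the following holds simultaneously for every $s$-sparse $z\in\mathcal Z^N$, every $\varepsilon\ge0$ and all noise with $\frac1L\sum_t|\zeta_t|\le\varepsilon$. The iteration (8), (9) satisfies*
$$\|z^{(n)}-z\|\le C\lambda^n\sqrt N+C\varepsilon/\kappa\qquad\text{for all }n.$$
*In particular, without noise it converges to the exact maps.*

*Proof.* Until the last step, constants do not depend on $K\ge1$. We repeatedly use $|x-[x]_A|\le|x|^2/A$. For $v\in\mathcal V$, the coefficients of $v$ have $\ell_1$ norm at most $\sqrt{2s'}$. So Lemma 3 gives, conditionally on $\mathcal F_{t-J}$,
$$\big(\mathbb E|b_t[v]-\tilde b_t[v]|^2\big)^{1/2}\le C/K^2,\qquad\mathbb E|\tilde b_t[v]|^2\le C.\tag{10}$$

**Step 1: the tails of the correlator.** We claim that, if $L'\ge C(K)\,s\log(N/\eta)$, then with probability at least $1-\eta/2$,
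$$\sup_{v\in\mathcal V}\ \mathrm{avg}\,\big(|\tilde b_t[v]|-K^2\big)_+\le C/K^2 .\tag{11}$$
It suffices to bound the averages of $f_v=(|\mathrm{Re}\,\tilde b_t[v]|-K^2/2)_+$ and of its analogue for the imaginary part. The vectors $\tilde b_t$ are i.i.d., because their windows are disjoint. By (10) and the definition of $\tilde b_t$,
$$\mathbb Ef_v\le C/K^2,\qquad\mathbb Ef_v^2\le C,\qquad 0\le f_v\le2K^2s'.$$
Let $W=\sup_v|\mathrm{avg}f_v-\mathbb Ef_v|$, and let $\epsilon_t$ be independent random signs. Symmetrization, the contraction principle and Bernstein's maximal inequality [17] give
$$\mathbb EW\le C\sqrt{s'}\ \mathbb E\max_j\big|\mathrm{avg}\,\epsilon_t\tilde b_t[\psi_j]\big|\le C\sqrt{\frac{s'\log N}{L'}}+\frac{CK^2s'\log N}{L'} .$$
For a class with values in $[0,U]$ and second moments at most $V$, Talagrand's inequality [17, Ch. 12] states that
$$W\le2\,\mathbb EW+C\sqrt{Vx/L'}+CUx/L'$$
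with probability at least $1-e^{-x}$. Taking $x=\log(4/\eta)$ proves (11).

**Step 2: a fixed pair of maps.** Fix $z,z'\in\mathcal Z^N$, $v\in\mathcal V$ and a positive $\varsigma\ge\|z-z'\|$. Put
$$r=\frac{Y_t(z)-Y_t(z')}{\varsigma},\qquad X_t=\mathrm{Re}\Big([r]_K\,\overline{\big[\tilde b_t[v]\big]_{K^2}}\Big).$$
Then
$$\big|X_t-\mathrm{Re}(r\,\overline{b_t[v]})\big|\le\frac{|r|^2\,|b_t[v]|}K+K\big|b_t[v]-\tilde b_t[v]\big|+\frac{|\tilde b_t[v]|^2}K .$$
By Cauchy–Schwarz, Lemma 3 and (10), the right side has conditional mean at most $C/K$. Also $|X_t|\le K^3$. Proposition 1 and Azuma's inequality therefore give
$$\Big|\mathrm{avg}X_t-\frac{\langle F(z)-F(z'),v\rangle}\varsigma\Big|\le\frac CK\tag{12}$$
with probability at least $1-2\exp(-cL'/K^8)$.

**Step 3: all pairs and all scales.** Let $\Sigma=\{\Pi w: w\text{ is }s'\text{-sparse}\}$. This set contains every admissible true map and every iterate.

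The $s'$-sparse vectors form at most $(4N)^{s'}$ subspaces. In each one, the $8N$ hyperplanes bounding the box cut out at most $(8N+1)^{s'}$ cells, and $\Pi$ is affine on each cell. Put $h=(z-z')/\varsigma$. Then the tuples $(z,z',h,v)$ with $z,z'\in\Sigma$ lie in a union of $N^{Cs}$ subspaces of dimension at most $Cs$, and they have norm at most $C\sqrt N$.

We can write
$$r=\int_0^1\nabla Y_t\big(z'+x(z-z')\big)\cdot h\,dx .$$
By Lemma 1, this is $N^C$-Lipschitz in the tuple, regardless of $\varsigma$. Since $\|\tilde b_t\|\le\|b_t\|\le N^C$, both terms on the left of (12) are $(KN)^C$-Lipschitz.

A net of the set of tuples with mesh $(KN)^{-C-1}$ has at most $(KN)^{C's}$ points, for a constant $C'$. Take a union bound over it. If $L'\ge C(K)\,s\log(N/\eta)$, then with probability at least $1-\eta/2$, (12) holds for all these tuples, with a larger constant.

**Step 4: convergence.** Suppose that $\|z^{(n)}-z\|\le\varsigma_n$, which is true for $n=0$. In $\langle g^{(n)},v\rangle$, replace $\tilde b_t[v]$ by its truncation at $K^2$. By (11) this costs at most $C\varsigma_n/K$. Next remove the noise. Since truncation is nonexpansive, this costs at most $CK^2\varepsilon/\kappa$. Now (12) gives
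$$\|g^{(n)}-F(z)+F(z^{(n)})\|_*\le C\varsigma_n/K+CK^2\varepsilon/\kappa .$$
Fix $K$ so that $2\mu C/K\le\lambda-\lambda_1$, and take $C_2=2\mu CK^2$. Lemma 4 yields $\|z^{(n+1)}-z\|\le\varsigma_{n+1}$. The theorem follows by induction. ∎

Stable identifiability extends to any finite union of subspaces, for example piecewise constant maps with few jumps. We do not claim an efficient algorithm in this generality.

**Corollary 1.** *Let $\mathcal U\subset\mathbb R^{4N}$ be a fixed union of $\mathcal N$ subspaces of dimension at most $s$. If $M=1$ and $L\ge C(s\log N+\log(\mathcal N/\eta))$, then with probability at least $1-\eta$,*
$$\|z-z'\|\le\frac C{\kappa L}\sum_t|y_t(z)-y_t(z')|\qquad\text{for all }z,z'\in\mathcal U\cap\mathcal Z^N.$$

*Proof.* For $z\ne z'$, repeat Steps 2 and 3 with $b_t$ in place of $\tilde b_t$, with $\varsigma=\|z-z'\|$ and $v=h$. The net has at most $\mathcal N^2(KN)^{Cs}$ points. By (4) and (12), $\rho_-/4-C/K\le\mathrm{avg}X_t\le K^2\,\mathrm{avg}|r|$. Take $K$ large. ∎

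### 3.3. Trading frames for samples

Scan time depends mainly on the number of frames. For a fixed object, longer readouts reduce that number. We use a median estimator, as in [16].

To run $n$ iterations, take an odd integer $B$ equal to a sufficiently large multiple of $\log(nN/\eta)$, rounded up. Divide the $L'$ frames, in order, into $nB$ blocks of $U=\lfloor L'/(nB)\rfloor$ frames. Each iteration uses the next $B$ blocks. At the current iterate $z'$, form
$$g_t=\frac1M\sum_{l=1}^M\mathrm{Re}\Big(\big(\hat y_{t,l}/\kappa-Y_t(z';\xi_{t,l})\big)\overline{b_t(\xi_{t,l})}\Big).$$
Average $g_t$ within each block. The direction used in (8) is the coefficientwise median, in $\Psi$, of these $B$ averages.

**Theorem 3 (Compressible maps and long readouts).** *Fix $\Psi$, any $z\in\mathcal Z^N$, $n\ge1$ and $0<\eta<1/2$. Use a random burst sequence. Suppose the noise variables are independent of each other and of the sequence, with mean zero and variance at most $\sigma^2$. If*
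$$L\ge Cn\,(1+s/M)\log(nN/\eta),$$
*then with probability at least $1-\eta$,*
$$\|z^{(n)}-z\|\le\lambda^n\|z^{(0)}-z\|+C\,\mathrm{dist}_s(z)+\frac{C\sigma}\kappa\sqrt{\frac{ns\log(nN/\eta)}{LM}} .$$

*Proof.* The current iterate $z'$ depends only on earlier frames. Split the error of $g_t$ as
$$\big(\bar g_t-F(z)+F(z')\big)+(g_t-\bar g_t).$$
By Proposition 1, both parts are martingale differences along $t=J,2J,\dots$. By Lemma 3, the first has conditional mean square norm at most $C\|z-z'\|^2$. Given the pulses and gradients, the $M$ summands of $g_t$ are independent. So each coefficient of the second part has conditional variance at most $C(\|z-z'\|^2+\sigma^2/\kappa^2)/M$.

Let $E'$ and $E''$ be the averages of the two parts over a block, and put
$$\epsilon_1=\frac{C\|z-z'\|}{\sqrt U},\qquad\epsilon_2=\frac{C(\|z-z'\|+\sigma/\kappa)}{\sqrt{MU}} .$$
By Chebyshev's inequality, each of the $4N+1$ events $\|E'\|>\epsilon_1$ and $|\langle E'',\psi_j\rangle|>\epsilon_2$ has probability at most $1/16$ given the earlier blocks. Apply Azuma's inequality and a union bound. With probability at least $1-\eta$, in every iteration, each of these events occurs in at most $B/8$ blocks.

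Let $\delta_j$ be the absolute error of the $j$th median. At least $B/2$ blocks have error at least $\delta_j$ in coefficient $j$. Thus at least $B/4$ blocks satisfy both $\|E'\|\le\epsilon_1$ and $|\langle E',\psi_j\rangle|\ge(\delta_j-\epsilon_2)_+$. Summing squares over $j$ gives $\sum_j(\delta_j-\epsilon_2)_+^2\le4\epsilon_1^2$.

The error of the direction is therefore at most $2\epsilon_1+\sqrt{2s'}\,\epsilon_2$ in the norm $\|\cdot\|_*$. Since $U\ge C(1+s/M)$, Lemma 4 bounds the next error by
$$\lambda\|z'-z\|+3\,\mathrm{dist}_s(z)+\frac{C\sigma}{\kappa}\sqrt{\frac{s}{MU}} .$$
Iterating proves the theorem. ∎

At undersampling factor $p=N/M$, the number of frames per iteration is of order $1+ps/N$, up to the logarithm.

## 4. Lower bounds

We now allow arbitrary nonadaptive pulses, burst gradients and sample frequencies in the frame model of Section 2.1, with $\ell\ge1$ and $\ell\tau\le\mathrm{TR}$. Call such an acquisition *$\Gamma$-stable*, for $\Gamma\ge2$, if
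$$\|z-z'\|^2\le\frac{\Gamma^2}{LM}\sum_{t,l}|y_t(z;\xi_{t,l})-y_t(z';\xi_{t,l})|^2$$
for all $s$-sparse $z,z'\in\mathcal Z^N$. Corollary 1 gives $\Gamma=C/\kappa$ for any fixed basis.

A universal scheme must in particular handle the Hartley basis, whose vectors are $N^{-1/2}(\cos+\sin)(2\pi j\cdot i/\sqrt N)$.

**Theorem 4 (Optimality).** *Let $0<\alpha<1$, let $N$ be sufficiently large, and let $8\le s\le N^\alpha$. Let $\Psi$ consist of the Hartley basis for each of the four maps. Every $\Gamma$-stable acquisition satisfies*
$$LM\ge c_\alpha\frac{s\log N}{\log\Gamma}.$$
*If also $LM\le N^\alpha$, then*
$$\ell\ge c_\alpha\frac{\log N}{\log\Gamma}.$$
*The constant $c_\alpha>0$ and the threshold on $N$ depend only on $\alpha$, $\mathcal Z$ and $\mathrm{TR}$.*

*Proof.* Hold $\theta$ constant in space, and perturb a constant interior density by small multiples of $s_0$-sparse vectors, where $s_0=s-4$. The resulting maps are $s$-sparse. The data are linear in the density. Let $A$ be the corresponding matrix divided by $\sqrt{LM}$. Stability gives $\|A(v-v')\|\ge\|v-v'\|/\Gamma$ for all $s_0$-sparse $v,v'\in\mathbb R^N$. Lemma 1 gives $\|A\|_F^2\le CN$.

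**Number of samples.** This is the usual packing argument. Form $s_0$ disjoint groups of $G=\lfloor N/s_0\rfloor$ basis vectors. Choose one vector from each group at random, with a random sign, and let $v$ be their sum divided by $\sqrt{s_0}$. Then $\mathbb E\|Av\|^2\le C$, so at least half of the choices have $\|Av\|\le C$.

Two choices at distance less than one agree in more than $s_0/2$ groups. For a given choice, at most a fraction $2^{s_0}(2G)^{-s_0/2}$ of all choices do so. Hence there are at least $\frac12(G/2)^{s_0/2}$ choices whose images are $1/\Gamma$-separated and lie in a ball of radius $C$ in $\mathbb R^{2LM}$. Comparing volumes gives $(C\Gamma)^{2LM}\ge\frac12(G/2)^{s_0/2}$, which is the first claim.

**Burst length.** Fix an integer $q\ge1$. For each sample in a frame $t>q$, recompute the response with the magnetization set to zero at the end of frame $t-q$. Leave earlier samples unchanged, and call the resulting matrix $A'$. Since each frame contracts by $\gamma$, we have $\|A-A'\|_F\le C\gamma^q\sqrt N$.

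Each gradient rotation splits as $Z(k\cdot x)=\sum_{\sigma}e^{-\mathrm i\sigma k\cdot x}e_\sigma e_\sigma^*$, with three terms of norm one. So every row of $\sqrt{LM}A'$ is a combination of plane waves in $i$ whose coefficients have absolute sum at most $C3^{q\ell}$. Integrating over $\nu_i$ only multiplies each coefficient by a number of modulus at most one.

By the Dirichlet kernel bound in each coordinate, the Hartley coefficients of a plane wave of any frequency have absolute sum at most $C\sqrt N\log^2N$. Averaging over the $N$ Hartley vectors, and using $\|A'\psi_j\|\le\|A'\psi_j\|_1$, we obtain
$$\frac1\Gamma\le\frac1N\sum_j\|A\psi_j\|\le C\gamma^q+C\,3^{q\ell}\sqrt{\frac{LM}N}\,\log^2N .$$
Choose $q=\lceil C\log\Gamma\rceil$ so that the first term is at most $1/(2\Gamma)$. Then $\Gamma\,3^{q\ell}\ge cN^{(1-\alpha)/2}/\log^2N$. Taking logarithms gives the second claim. ∎

For point voxels our acquisition has $\Gamma=O(1)$, so in this regime both $L=O(s\log N)$ and $\ell=O(\log N)$ are of optimal order. For filled voxels it has $\Gamma=O(\sqrt{\log N})$, and both are within a factor $O(\log\log N)$ of the lower bounds at that noise level.

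## 5. Conclusions

Random excitation can do more in MRF than make the tissue parameters identifiable. With unbalanced gradients, a logarithmic number of pulses also makes it a universal spatial encoder. Sparse quantitative maps can then be recovered at the sample complexity of linear CS, by a globally convergent iteration that uses no dictionary.

These results are theoretical, and they concern the burst sequence of Definition 1 rather than the balanced sequence of [1, 2]. The constants pass through a polynomial approximation on the parameter box and may be large. The pulse spacing must be $O(1/\log N)$, and the readout points of Theorem 3 are independent rather than placed along a trajectory. Diffusion, transmit field errors and limits on RF power are not modeled. Whether the gains persist under these effects remains to be tested.

## References

[1] D. Ma *et al.*, "Magnetic resonance fingerprinting," *Nature*, vol. 495, 2013.

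[2] M. Davies, G. Puy, P. Vandergheynst and Y. Wiaux, "Compressed quantitative MRI: Bloch response recovery through iterated projection," arXiv:1312.2457.

[3] M. Davies, G. Puy, P. Vandergheynst and Y. Wiaux, "A compressed sensing framework for magnetic resonance fingerprinting," *SIAM J. Imaging Sci.*, vol. 7, 2014.

[4] G. Dong, M. Hintermüller and K. Papafitsoros, "Quantitative magnetic resonance imaging: from fingerprinting to integrated physics-based models," *SIAM J. Imaging Sci.*, vol. 12, 2019.

[5] S. Arberet *et al.*, "GFB-MRF: A parallel spatial and Bloch manifold regularized iterative reconstruction method for MR fingerprinting," arXiv:2010.08640.

[6] M. Golbabaee *et al.*, "Compressive MRI quantification using convex spatiotemporal priors and deep auto-encoders," arXiv:2001.08746.

[7] E. C. Wong, "Efficient randomly encoded data acquisition for compressed sensing," *Proc. ISMRM*, 2010, abstract 4893.

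[8] J. P. Haldar, D. Hernando and Z.-P. Liang, "Compressed-sensing MRI with random encoding," *IEEE Trans. Med. Imaging*, vol. 30, 2011.

[9] G. Puy, P. Vandergheynst, R. Gribonval and Y. Wiaux, "Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques," arXiv:1110.5870.

[10] F. Brandão, A. Harrow and M. Horodecki, "Local random quantum circuits are approximate polynomial-designs," *Commun. Math. Phys.*, vol. 346, 2016.

[11] W. T. Gowers and E. Viola, "Interleaved group products," *SIAM J. Comput.*, vol. 48, 2019.

[12] B. Blümich, "White noise nonlinear system analysis in nuclear magnetic resonance spectroscopy," *Prog. NMR Spectrosc.*, vol. 19, 1987.

[13] T. Blumensath, "Compressed sensing with nonlinear observations and related nonlinear optimization problems," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] P. Jain, A. Tewari and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *Proc. NIPS*, 2014.

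[15] S. Mendelson, "Learning without concentration," *J. ACM*, vol. 62, 2015.

[16] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," *Proc. ICALP*, 2002.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
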